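# How Much Excitation Does One Trial Need? Thresholds and Noise Gains of Contractor-Based Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which control inputs let an interval contractor learn Lipschitz dynamics that depend polynomially on the control. Specifically, we study schemes that keep one interval per monomial coefficient at each state and tighten these intervals with at most $k$ samples at a time. The algorithm of Djeumou and Topcu is the case $k=1$. We give a necessary and sufficient condition on the input set for learning along the trajectory under fast sampling and small noise, and we identify the best worst-case noise gain. For a scalar control entering with degree $d$, a positive input interval suffices only if the ratio of its endpoints reaches a critical value. For $k=1$, this value lies between $\kappa^{d-1}$ and $\kappa^d$, where $\kappa\approx4.81$. For every $k\le d+1$, the noise gain on $[0,1]$ and on $[-1,1]$ is $\exp\Theta(d^2/k)$. When both $k$ and $d/k$ tend to infinity, we obtain the sharp constants: the logarithms of the critical ratio and of the two gains are asymptotic to $\pi^2d/(2k)$, $\pi^2d^2/(4k)$, and $\pi^2d^2/(8k)$.

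## 1 Introduction

A system that must learn its dynamics during a single trial needs to know which inputs are worth applying. Djeumou and Topcu (2022) control such systems through a differential inclusion that contains the unknown vector field. Their model is polynomial in the control, and their routine `Refine` tightens an interval around each coefficient by revisiting the samples one at a time. Their suboptimality bound is small only if these intervals become small. They observe that this requires informative data and identify the requirement with classical persistent excitation.

We ask how much excitation `Refine` actually needs, and how much is saved by contracting against several samples at once. Each contraction is optimal for the sample it uses. However, it returns a box, which forgets the relations between the coefficients. Data that determine the dynamics can therefore leave the inclusion unchanged.

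We first characterize the input sets from which a scheme using $k$ samples per contraction can learn. The characterization holds for any number of inputs and any monomials. It also yields the *noise gain* $\Gamma$: with noise bound $\eta$, a loose prior, and fast sampling, the smallest total radius that a trial can guarantee is $\eta\Gamma$.

We then evaluate these quantities for a scalar control of degree $d$. Classically, any $d+1$ distinct inputs suffice, however close they are. In contrast, `Refine` needs a positive input interval to span a ratio of at least $3+2\sqrt2$ when $d=2$, and of order $4.81^d$ in general. On $[-1,1]$ it does learn, but at $d=5$ its noise gain already exceeds six million.

Our main result is the trade-off in $k$. For all $1\le k\le d+1$, the noise gain on $[-1,1]$ satisfies $\log\Gamma=\Theta(d^2/k)$, and
$$\log\Gamma\sim\frac{\pi^2}{8}\,\frac{d^2}{k}\qquad\text{as } k\to\infty \text{ and } d/k\to\infty .$$
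Thus, a box scheme attains the $e^{O(d)}$ gain of polynomial interpolation if and only if $k$ is at least a constant fraction of $d$. The lower bounds allow adaptive inputs, unlimited storage of samples, and unlimited passes over them.

**Related Work.** The contractor-based inclusion was introduced for control-affine systems by Djeumou et al. (2020a,b), who suggest exciting one input axis at a time. Mesbah and Verginis (2026) prove that these inclusions are nested and build safety filters on them. These guarantees concern validity and monotonicity, whereas we study how small the inclusion can become.

For linearly parameterized systems, the exact set-membership estimate converges under random excitation and tight noise bounds (Li et al., 2024), including for analytic nonlinear features (Musavi et al., 2026). Cheaper outer approximations process blocks of measurements (Pearson, 1988; Chisci et al., 1998) or retain selected constraints (Casini et al., 2017). The closest negative result is due to Bai and Huang (1999), who show that optimal sequential bounding boxes do not converge in general. We are not aware of earlier input thresholds for polynomial models, or of matching bounds in the block size.

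For square linear systems, the role of H-matrices in the interval Gauss–Seidel method is classical (Neumaier, 1990). Belotti et al. (2012) describe the limit of bound propagation by linear programming. Section 4 adapts these ideas. For $k=1$, our criterion involves the dominance of one term of a polynomial, as in Pellet's theorem and lopsided amoebas (Purbhoo, 2008). The constant $\kappa$ and the associated Gaussian weights are classical in that subject (see Ostrowski, 1940). The proof of Lemma 3 uses Hörmander's method with a singular weight of the kind used by Berndtsson and Ortega-Cerdà (1995).

## 2 Background

**Notation.** Inequalities and absolute values of vectors are componentwise. A box is a product of compact intervals, and its *radius* is the vector of half-widths. We index coefficients by $0,\dots,d$. For real $y\ge0$, we define $y!$ through Euler's gamma function, so that $(\log y!)''=\sum_{i\ge1}(y+i)^{-2}\le1/y$ for $y>0$.

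**Newton's Inequalities.** If a real polynomial $\sum_{i=0}^nq_iy^i$ of degree at most $n$ has only real roots, then (Hardy et al., 1952, §2.22)
$$q_i^2\ge\Big(1+\frac1i\Big)\Big(1+\frac1{n-i}\Big)q_{i-1}q_{i+1},\qquad 0<i<n.\tag{1}$$

**Hermite Polynomials.** These are defined by $e^{2y\zeta-\zeta^2}=\sum_nH_n(y)\zeta^n/n!$. For real $y$, Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) gives
$$|H_n(y)|\le2\sqrt{2^nn!}\,e^{y^2/2}.\tag{2}$$

**Hörmander's Estimate.** Let $\Phi$ be subharmonic on an open set $\Omega\subseteq\mathbb C$, and let $\int|g|^2e^{-\Phi}<\infty$. Then $\partial Y/\partial\bar u=g$ has a locally square-integrable solution with $\int|Y|^2e^{-\Phi}(1+|u|^2)^{-2}\le\int|g|^2e^{-\Phi}$ (Hörmander, 1990, Theorem 4.4.2).

We take $\Omega=\mathbb C\setminus\{0\}$ and substitute $u=e^\zeta$, where $\zeta=t+\mathrm i\omega$ lies on the cylinder $\mathcal Z=\mathbb C/2\pi\mathrm i\mathbb Z$. The theorem then provides a solution of $\partial Y/\partial\bar\zeta=g$ with
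$$\int_{\mathcal Z}\frac{|Y|^2e^{-\Phi}}{4\cosh^2t}\le\int_{\mathcal Z}|g|^2e^{-\Phi}.\tag{3}$$

## 3 Problem Formulation

Consider the dynamics $\dot x=f(x)+\sum_{p=1}^dg_p(x)u[\alpha^p]$ on a state set $\mathcal X$, where $d\ge1$ and the $u[\alpha^p]$ are known monomials. `Refine` treats the components of $\dot x$ separately, so we fix one component. Let $\theta=(\theta_0,\dots,\theta_d)$ collect that component of $f,g_1,\dots,g_d$, and let $\phi(u)=(1,u[\alpha^1],\dots,u[\alpha^d])$. The trial provides samples $(x^i,u^i,y^i)$ with exactly measured states and
$$y^i=\langle\theta(x^i),\phi(u^i)\rangle+\nu^i,\qquad|\nu^i|\le\eta,\qquad u^i\in\mathcal U .$$
The set $\mathcal U$ is bounded, and no $\phi_p$ vanishes identically on it.

**Assumption 1 (Lipschitz bounds and loose prior).** Each $\theta_p$ is $L_p$-Lipschitz for a known $L_p$. The initial enclosure $\mathcal B^0(x)$ is a box whose $p$-th interval has $L_p$-Lipschitz endpoints. For some $M>0$, it contains $\theta(x)+[-M,M]^{d+1}$ at every $x$.

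Given an enclosure $\mathcal B$ and a set $I$ of samples, call a function $\vartheta$ a *candidate* if:

- each $\vartheta_p$ is $L_p$-Lipschitz;
- $\vartheta(x)\in\mathcal B(x)$ for all $x$;
- $|\langle\vartheta(x^i),\phi(u^i)\rangle-y^i|\le\eta$ for all $i\in I$.

The *update with $I$* replaces each $\mathcal B(x)$ by the smallest box containing the values $\vartheta(x)$ of all candidates. A *$k$-sample scheme* performs updates with $|I|\le k$, in any order and any number of times. We write $w(x)$ for the radius of the current $\mathcal B(x)$. The resulting differential inclusion has radius $\sum_pw_p(x)|\phi_p(u)|$.

`Refine` is a $1$-sample scheme. It computes the box hull $\mathcal C$ of the points of $\mathcal B(x^i)$ that fit sample $i$, and it intersects $\mathcal B_p(x)$ with $\mathcal C_p+L_p\|x-x^i\|[-1,1]$. The result contains all candidate values. Conversely, for every fitting point $c\in\mathcal B(x^i)$, the functions with components
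$$\min\{\overline{\mathcal B}_p(x),\,c_p+L_p\|x-x^i\|\}\quad\text{and}\quad\max\{\underline{\mathcal B}_p(x),\,c_p-L_p\|x-x^i\|\}$$
are candidates. As $c$ varies, they attain all the new endpoints.

**Problem 1.** Given $\mathcal U$ and $k$, decide whether some trial lets a $k$-sample scheme make $w$ small at the current state, and find the smallest radius that can be guaranteed.

## 4 Excitation for Contractor-Based Differential Inclusions

In this section, we describe the uncertainty that no update can remove. We then show that a periodic input removes all the rest.

**Definition 1 (Stalled radii).** Fix $k$ and $\delta\ge0$. A vector $r\ge0$ is *$\delta$-stalled on $\mathcal U$* if, for all $v_1,\dots,v_k\in\mathcal U$ and every $p$, some $c\in\mathbb R^{d+1}$ satisfies
$$|c|\le r,\qquad c_p=r_p,\qquad|\langle c,\phi(v_l)\rangle|\le\delta\quad(l=1,\dots,k).$$
The set $\mathcal U$ is *$k$-exciting* if $0$ is its only $0$-stalled vector. Its *noise gain* is $\Gamma=\sup\{\|r\|_1:r\text{ is $1$-stalled}\}$.

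Enlarging $\mathcal U$ or $k$ can only remove stalled vectors.

A *test for $p$* consists of $k$ inputs $v_l\in\mathcal U$ and real weights $\lambda_l$ such that $a=\sum_l\lambda_l\phi(v_l)$ has $a_p=1$. A *design* consists of one test for each $p$. It defines a vector $b>0$ and a matrix $N\ge0$, whose $p$-th rows come from the test for $p$:
$$b_p=\|\lambda\|_1,\qquad N_{pp}=0,\qquad N_{pq}=|a_q|\quad(q\ne p).$$

**Lemma 1 (Stalled radii and designs).**

1. A vector $r\ge0$ is $\delta$-stalled if and only if $r\le\delta b+Nr$ for every design.
2. If a design and a vector $z>0$ satisfy $Nz<z$, then $\mathcal U$ is $k$-exciting. If they satisfy $b+Nz\le z$, then $\Gamma\le\|z\|_1$.
3. The set $\mathcal U$ is $k$-exciting if and only if $\Gamma<\infty$. In that case, there is a largest $1$-stalled vector $\gamma$. For every $\varepsilon>0$, some design satisfies $b+Nz\le z$ with $z=(1+\varepsilon)\gamma$.

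All proofs are in the supplementary material. The next theorem transfers Lemma 1 to state-dependent coefficients along a single trajectory. Let $\Lambda=\sum_pL_p\sup_{\mathcal U}|\phi_p|$.

**Theorem 1 (What a trial can learn).** Let Assumption 1 hold.

**(a)** Suppose that $|\nu^i|\le\eta-\delta$ for all $i$, where $0\le\delta\le\eta$. For every trial, every $k$-sample scheme, every time, and every state $x$,
$$\|w(x)\|_1\ge\begin{cases}M&\text{if $\mathcal U$ is not $k$-exciting},\\ \min\{M,\delta\Gamma\}&\text{otherwise}.\end{cases}$$

**(b)** Suppose that $\mathcal U$ is $k$-exciting, and take the design of Lemma 1(3). Apply its $k(d+1)$ inputs cyclically, and in each cycle update with the $k$ samples of each test. Suppose that the trajectory during each cycle has diameter at most $D$. Then the radius $w^n$ at the current state after $n$ cycles satisfies
$$\|w^n\|_1\le(1+\varepsilon)(\eta+2\Lambda D)\,\Gamma+C\rho^n,$$
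where $C$ and $\rho<1$ do not depend on $n$.

For bounded velocities, $D$ tends to zero with the sampling period. Taking $\delta=\eta$ in (a) then shows that $\eta\Gamma$ is the optimal worst-case radius whenever $M\ge\eta\Gamma$.

For $k=1$, Lemma 1 says that $r$ is $0$-stalled exactly when no term ever dominates the others:
$$r_p|\phi_p(u)|\le\sum\nolimits_{q\ne p}r_q|\phi_q(u)|\qquad\text{for all $p$ and all }u\in\mathcal U.\tag{4}$$
It also says that $\mathcal U$ is $1$-exciting exactly when some $d+1$ inputs make $[\phi_q(v_p)]$ strictly diagonally dominant after a positive scaling of its columns. This is the H-matrix property. Classical excitation asks only for invertibility.

**Remark 1 (Scope).** The lower bound compares $\theta$ with its translates by constants. It therefore survives side information on gradients, monotonicity, and decoupling among states. It does not cover algebraic constraints on the coefficients, and a change of polynomial basis changes $\phi$ and hence $\Gamma$.

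## 5 Thresholds and Noise Gains for Polynomial Control

In this section, $\phi(u)=(1,u,\dots,u^d)$ unless stated otherwise. A vector $r$ is stalled on $\mathcal U$ if and only if $(r_pt^{-p})_p$ is stalled on $t\,\mathcal U$, for $t>0$. Hence, whether a positive interval is exciting depends only on the ratio of its endpoints. Define the critical ratio
$$R_{d,k}=\inf\{R>1:[1,R]\text{ is $k$-exciting}\}.$$
Let $\Gamma^+_{d,k}$ and $\Gamma^\pm_{d,k}$ be the noise gains of $[0,1]$ and $[-1,1]$.

**Lemma 2 (From input range to noise gain).** Let $\tau\ge0$. If $[e^{-\tau},e^\tau]$ is not $k$-exciting, then $\Gamma^+_{d,k}\ge e^{\tau d}$. If $\{u:e^{-\tau}\le|u|\le e^\tau\}$ is not $k$-exciting, then $\Gamma^\pm_{d,k}\ge e^{\tau d}$.

**One sample at a time.** Let $\kappa\approx4.8106$ solve $\sum_{j\in\mathbb Z}\kappa^{-j^2/2}=2$.

**Theorem 2 (Thresholds for `Refine`).**

**(a)** Let $\phi(u)=(1,u_1,\dots,u_m)$ and $\mathcal U=\prod_p[\underline u_p,\overline u_p]$ with $0\le\underline u_p<\overline u_p$. Then $\mathcal U$ is $1$-exciting if and only if
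$$\sum_{p=1}^m\frac{\underline u_p}{\underline u_p+\overline u_p}<\frac12 .$$

**(b)** For a scalar control, $R_{2,1}=3+2\sqrt2$. For every $d\ge1$,
$$\kappa^{d-1}\le R_{d,1}\le\kappa^d,\qquad\kappa^{d(d-1)/2}\le\Gamma^+_{d,1}=\Gamma^\pm_{d,1}\le3\kappa^{d^2/2}.$$

**Several samples at a time.** The radii used to prove Theorem 2(b) are Gaussian in the index $p$, apart from their endpoints. The next two lemmas locate the critical Gaussian for large $k$. We treat two *types* of inputs together:
$$\sigma_*=\pi^2/2\ \text{ for positive inputs},\qquad\sigma_*=\pi^2/4\ \text{ for nonzero real inputs}.$$

**Lemma 3 (Hiding a coefficient).** Let $0<\sigma<\sigma_*$. There are $W$ and $k_0$ such that, for $k\ge k_0$, any $k$ inputs of the given type are zeros of a real Laurent polynomial $\sum_{|j|\le Wk}c_ju^j$ with
$$c_0=1,\qquad|c_j|\le e^{-\sigma j^2/(2k)} .$$

**Lemma 4 (Isolating a coefficient).** Let $\sigma>\sigma_*$. There are $W$ and $k_0$ with the following property. For $k\ge k_0$, there are $k$ inputs of the given type with $e^{-1}\le|v_l|\le e$, and real weights with $\|\lambda\|_1\le e^{Wk}$, such that $A(j)=\sum_l\lambda_lv_l^j$ satisfies
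$$A(0)=1,\qquad\sum_{j\in\mathbb Z\setminus\{0\}}|A(j)|\,e^{-\sigma j^2/(2k)}\le\frac12 .$$

Intuitively, $k$ zeros constrain such a polynomial only within distance $\sqrt{2\sigma}$ of them on the cylinder of $\log u$. The cylinder has circumference $2\pi$. A coefficient can thus be isolated once the constrained region wraps around it, which happens at $\sqrt{2\sigma}=\pi$. Inputs of both signs act from two opposite sides of the cylinder.

**Theorem 3 (Trade-off in the block size).**

**(a)** There is an absolute constant $C$ such that, for all $d\ge1$ and $1\le k\le d+1$,
$$\frac{d^2}{Ck}\le\log\Gamma^\pm_{d,k}\le\log\Gamma^+_{d,k}\le\frac{Cd^2}{k}.$$

**(b)** If $k\to\infty$ and $d/k\to\infty$, then
$$\log R_{d,k}\sim\frac{\pi^2d}{2k},\qquad\log\Gamma^+_{d,k}\sim\frac{\pi^2d^2}{4k},\qquad\log\Gamma^\pm_{d,k}\sim\frac{\pi^2d^2}{8k}.$$

Negative inputs do not help when $k=1$, but they halve the exponent in the regime of part (b). The lower bounds also apply to multi-input models whose monomials include $1,u_1,\dots,u_1^d$, with $u_1$ in the stated range, because a stalled vector can be padded with zeros.

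## 6 Examples

**Multirotors and binary inputs.** Suppose that the dynamics are affine in four thrusts, each in $[\underline u,\overline u]$ with $\underline u>0$, and that all five coefficients are unknown. By Theorem 2(a), `Refine` can learn if and only if $\overline u>7\underline u$. For affine dynamics, the standard excitation set $\{-1,1\}^m$ is never $1$-exciting, since $r=(1,\dots,1)$ satisfies (4).

**A degree-five input map.** Theorem 2 gives $\Gamma^\pm_{5,1}\ge\kappa^{10}>6\cdot10^6$. With a loose prior and noise bound $10^{-3}$, no trial can guarantee that the inclusion has radius below $6000$ at $u=1$.

**A loss in control.** Let $d=2$, $\mathcal U=[2/3,3/2]$, and $\mathcal B^0(x)=[-5,5]^3$. On $\mathcal U$, the sum of any two of $1,u,u^2$ exceeds the third by at least $1/9$. Every face of the cube therefore contains a point that fits any given sample with $|y|\le5/9$.

Consequently, noiseless data from $\dot x=u-1$ or from $\dot x=1-u$ never change the enclosure of `Refine`. A controller that sees only the state and the enclosure acts identically on both systems. If the one-step cost is the next state, its two suboptimalities sum to $5\Delta t/6$, where $\Delta t$ is the time step. Yet a single sample with $u\ne1$ distinguishes the two systems.

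## 7 Conclusion

This paper characterizes the excitation needed by contractors that store one interval per monomial coefficient. For a scalar control of degree $d$ in $[0,1]$ or $[-1,1]$, using $k\le d+1$ samples per contraction gives a noise gain of $\exp\Theta(d^2/k)$. We determined the leading constant for $k=1$ and for $1\ll k\ll d$. It remains open for fixed $k\ge2$ and for $k$ proportional to $d$.

---

# Supplementary Material

## Proof of Lemma 1

**Part 1.** Fix $p$ and $v_1,\dots,v_k$. Consider the image of the compact convex set $\{c:|c|\le r,\ c_p=r_p\}$ under $c\mapsto(\langle c,\phi(v_l)\rangle)_l$. By strict separation, it misses $[-\delta,\delta]^k$ if and only if some $\lambda$ satisfies
$$a_pr_p-\sum\nolimits_{q\ne p}|a_q|r_q>\delta\|\lambda\|_1,\qquad a=\sum\nolimits_l\lambda_l\phi(v_l).$$
Such a $\lambda$ has $a_p>0$, so it can be normalized to a test. Tests exist for all other indices because no $\phi_q$ vanishes identically. This proves the claim.

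**Part 2.** If $Nz<z$, then $Nz\le\rho z$ for some $\rho<1$, so $N^n\to0$. A $0$-stalled $r$ satisfies $r\le N^nr$, and hence $r=0$. If $b+Nz\le z$, then $Nz<z$, and a $1$-stalled $r$ satisfies $r-z\le N(r-z)$. Iterating gives $r\le z$.

**Part 3.** All positive multiples of a $0$-stalled vector are $1$-stalled, so a nonzero one forces $\Gamma=\infty$. Conversely, suppose that the $r^n$ are $1$-stalled and $\|r^n\|_1\to\infty$. By Part 1, any limit point of $r^n/\|r^n\|_1$ is a nonzero $0$-stalled vector.

Suppose now that $\Gamma<\infty$. The componentwise supremum $\gamma$ of the $1$-stalled vectors is $1$-stalled by Part 1. Let $T$ be the componentwise infimum of $b+N\gamma$ over all designs. Then $\gamma\le T$, so $T\le b+N\gamma\le b+NT$ for every design. Thus $T$ is $1$-stalled, and $T=\gamma$.

Every test for $p$ has $b_p\ge\beta_p:=1/\sup_{\mathcal U}|\phi_p|>0$. For each $p$, choose a test with
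$$b_p+(N\gamma)_p\le\gamma_p+\frac{\varepsilon}{1+\varepsilon}\beta_p .$$
The resulting design satisfies $b/(1+\varepsilon)+N\gamma\le\gamma$. ∎

## Proof of Theorem 1

**(a)** Let $r$ be $\delta$-stalled with $\|r\|_1\le M$. Initially, $\theta(x)+[-r,r]\subseteq\mathcal B(x)$ for all $x$. We show that every update preserves this inclusion.

Given $I$ and $p$, take $c$ from Definition 1 for the inputs of $I$. The functions $\theta\pm c$ satisfy the Lipschitz bounds, lie in $\mathcal B$, and have residuals at most $(\eta-\delta)+\delta$ on $I$. They are therefore candidates, and the updated $p$-th interval contains $\theta_p(x)\pm r_p$.

If $\mathcal U$ is not $k$-exciting, apply this to a $0$-stalled vector with $\|r\|_1=M$. Otherwise, apply it to $r=\min\{\delta,M/\Gamma\}\gamma$.

**(b)** Let $\xi^n$ be the state at the end of cycle $n$, with $\xi^0$ the initial state. Consider two candidates $\vartheta,\vartheta'$ for the update with the test for $p$ in cycle $n$. Put $c=(\vartheta(\xi^{n-1})-\vartheta'(\xi^{n-1}))/2$.

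Enclosures only shrink, so $|c|\le w^{n-1}$. The Lipschitz bounds give $|\langle c,\phi(v_l)\rangle|\le\eta+\Lambda D$ for each input of the test. Combining these inequalities with the weights $\lambda_l$ yields
$$|c_p|\le(\eta+\Lambda D)b_p+(Nw^{n-1})_p .$$
Moving from $\xi^{n-1}$ to $\xi^n$ adds at most $L_pD\le\Lambda Db_p$. Hence $w^n\le\eta'b+Nw^{n-1}$ with $\eta'=\eta+2\Lambda D$.

Since $b+Nz\le z$, induction gives $w^n\le\eta'z+N^nw^0$. Finally, $\|z\|_1=(1+\varepsilon)\Gamma$, and $Nz\le\rho z$ with $z>0$ and $\rho<1$. ∎

## Proof of Lemma 2

Both input sets are invariant under $u\mapsto1/u$. Hence the reversal $(r_{d-p})_p$ of a $0$-stalled vector is $0$-stalled. By Lemma 1(1), so is the sum of the two. We may thus choose a nonzero $0$-stalled $r$ with $r_p=r_{d-p}$. Set
$$\tilde r_p=\frac{r_pe^{\tau p}}{\sum_qr_qe^{-\tau q}} .$$
By scaling, $\tilde r$ is $0$-stalled on the inputs of the relevant signs with $e^{-2\tau}\le|u|\le1$.

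If $|u|<e^{-2\tau}$, then every $c$ with $|c|\le\tilde r$ satisfies $|\langle c,\phi(u)\rangle|\le\sum_p\tilde r_pe^{-2\tau p}=1$. Such inputs impose no condition when $\delta=1$. Therefore $\tilde r$ is $1$-stalled on $[0,1]$, respectively on $[-1,1]$. The symmetry of $r$ gives $\|\tilde r\|_1=e^{\tau d}$. ∎

## Proof of Theorem 2

**Affine dynamics.** Put $S=\sum_{p\ge1}\underline u_pr_p$. Condition (4) is equivalent to
$$r_0\le S,\qquad(\underline u_p+\overline u_p)r_p\le r_0+S\quad(p\ge1).$$
A nonzero solution has $S>0$ and $S\le2S\sum_p\underline u_p/(\underline u_p+\overline u_p)$, so the sum is at least $1/2$. Conversely, if the sum is at least $1/2$, then $r_0=1$ and $r_p=2/(\underline u_p+\overline u_p)$ form a solution.

**Degree two.** The vector $(1,2,1)$ satisfies (4) on $[\sqrt2-1,\sqrt2+1]$. Conversely, let $r\ne0$ satisfy (4) on $[1/t,t]$. As in the proof of Lemma 2, we may assume that $r_0=r_2$. At $u=1$ we obtain $r_1\le2r_0$, so $r_0>0$. At $u=t$ we then obtain $t^2\le1+2t$. Hence $R_{2,1}=(1+\sqrt2)^2$.

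**Lower bounds.** Let $\mu=\sum_{j\ge0}\kappa^{-j(j+1)/2}$. Take $r_j=\kappa^{-j^2/2}$, and multiply $r_0$ and $r_d$ by $\mu$.

Let $u=\kappa^t$ with $1/2\le t\le d-1/2$, and put $g_j=\kappa^{-(j-t)^2/2}$ for $j\in\mathbb Z$. Up to a common factor, the terms $r_ju^j$ are $\mu g_0,g_1,\dots,g_{d-1},\mu g_d$. Since $g_j/g_0=\kappa^{jt-j^2/2}$ and $t\ge1/2$,
$$\sum\nolimits_{j\le0}g_j\le\mu g_0\le\sum\nolimits_{j\ge1}g_j .$$
Symmetrically, $\sum_{j\ge d}g_j\le\mu g_d\le\sum_{j\le d-1}g_j$.

By the two left inequalities, the terms other than the $p$-th sum to at least $\sum_{j\in\mathbb Z\setminus\{p\}}g_j$. The two right inequalities now give (4) for $p=0$ and $p=d$. For $0<p<d$, condition (4) follows from
$$\sum\nolimits_{j\ge1}(g_{p+j}+g_{p-j})\ge2g_p\sum\nolimits_{j\ge1}\kappa^{-j^2/2}=g_p .$$
Thus an interval of ratio $\kappa^{d-1}$ is not $1$-exciting. Lemma 2 gives $\Gamma^+_{d,1}\ge\kappa^{d(d-1)/2}$.

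**Upper bounds.** Test $p$ at $v_p=\kappa^{p-d}$, and let $z_q=\kappa^{qd-q^2/2}$. Then $v_p^{q-p}z_q=\kappa^{-(q-p)^2/2}z_p$, so $Nz<z$. Hence $[\kappa^{-d},1]$ is $1$-exciting.

For the gain, replace $v_0$ by $0$ and use $\tilde z=(1,2z_1,\dots,2z_d)$. Row $0$ of $b+N\tilde z\le\tilde z$ is an equality. For $p\ge1$, we have $b_p=v_p^{-p}$ and $z_0=1$, so
$$b_p+(N\tilde z)_p=2\sum\nolimits_{q\ne p}v_p^{q-p}z_q\le\tilde z_p .$$
Therefore $\Gamma^+_{d,1}\le2\kappa^{d^2/2}\sum_{j\ge0}\kappa^{-j^2/2}=3\kappa^{d^2/2}$. For $k=1$, both $b$ and $N$ depend only on the absolute values of the inputs, so $\Gamma^+_{d,1}=\Gamma^\pm_{d,1}$. ∎

## Proof of Lemma 3

We start from a function that peaks away from the prescribed zeros, and we create those zeros by an exponentially small correction. Fix $\sigma<\sigma_1<\sigma_*$, and put $s=\sigma/k$ and $s_1=\sigma_1/k$. The constants $C$ below depend only on $\sigma$, $\sigma_1$, and the type. Throughout, $k$ is large.

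**A band without zeros.** Write $v_l=e^{\zeta_l}$, where $\zeta_l=t_l$ or $\zeta_l=t_l+\mathrm i\pi$. Let $k_+$ and $k_-$ count the positive and negative inputs, and put $\varrho_\pm=\sqrt{2s_1k_\pm}$. Around each $\zeta_l$, draw the open disc in $\mathcal Z$ whose radius is $\varrho_+$ or $\varrho_-$, according to the sign of $v_l$.

For positive inputs, $\varrho_++\varrho_-=\sqrt{2\sigma_1}$. For real inputs, $\varrho_++\varrho_-\le2\sqrt{\sigma_1}$. In either case, $\varrho_++\varrho_-\le\pi-4\varepsilon$ for a fixed $\varepsilon>0$. Thus discs of opposite signs are disjoint. Moreover, no disc meets the band $|\omega-\omega_0|\le2\varepsilon$, where $\omega_0=\varrho_++2\varepsilon$.

**The weight.** If the $l$-th disc has radius $\varrho$, define on it
$$G_l(\zeta)=\log\frac{|\zeta-\zeta_l|}{\varrho}+\frac12\Big(1-\frac{|\zeta-\zeta_l|^2}{\varrho^2}\Big),$$
and set $G_l=0$ elsewhere. This function is nonpositive and is $C^1$ across the boundary of the disc. Its distributional Laplacian is $2\pi\delta_{\zeta_l}$ minus the indicator of the disc times $2/\varrho^2=1/(s_1k_\pm)$. Put $G=\sum_lG_l$.

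Let $\mu_\pm(t)$ be the fraction of the inputs of sign $\pm$ for which $|t-t_l|\le\pi$, with value $0$ if that sign does not occur. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(t)=s_1^{-1}\max\{\mathbf 1_{|t|\le\pi},\ \mu_+(t),\ \mu_-(t)\}.$$
Then $\varphi(t)+G(\zeta)$ is subharmonic on $\mathcal Z$. Also, $\varphi''\le1/s_1$ and $\int\varphi''\le6\pi/s_1$. Put $n=\lfloor k/10\rfloor$. Since $\sigma_1<5$, we have $n\le1/(2s_1)$, and hence
$$n\min\{t^2,\pi|t|\}\le\varphi(t)\le\min\Big\{\frac{t^2}{2s_1},\frac{6\pi|t|}{s_1}\Big\}.\tag{5}$$

**The peak function.** Let $K(\zeta)=\cosh^{2n}\big((\zeta-\mathrm i\omega_0)/2\big)=\sum_{|j|\le n}K_je^{j\zeta}$. Then $|K_j|=4^{-n}\binom{2n}{n+j}$ and $K_0\ge1/(2n+1)$. For $0<|j|\le n$,
$$\frac{|K_j|}{K_0}=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{n+i}\Big)\le e^{-j^2/(2n)}\le e^{-2/k}e^{-sj^2/2}.\tag{6}$$

Let $\mathcal Z'$ be the part of the cylinder outside the band $|\omega-\omega_0|<\varepsilon$. We have $|K|=\big((\cosh t+\cos(\omega-\omega_0))/2\big)^n$. By (5), $|K|e^{-\varphi}\le e^{-nJ(t)}$ on $\mathcal Z'$, where
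$$J(t)=\min\{t^2,\pi|t|\}-\log\frac{\cosh t+\cos\varepsilon}2 .$$
The logarithm is strictly less than $\log\cosh^2(t/2)\le\min\{t^2/4,|t|\}$. Thus $J$ is continuous, positive, and at least $2|t|$ for $|t|\ge\pi$. It follows that $J(t)\ge(1+|t|)/C$, and therefore
$$\int_{\mathcal Z'}|K|^2e^{-2\varphi}\le Ce^{-k/C}.\tag{7}$$

**The correction.** Let $\chi(\omega)\in[0,1]$ be smooth, equal to $1$ on $|\omega-\omega_0|\le\varepsilon$, and supported in $|\omega-\omega_0|<2\varepsilon$, with $|\chi'|\le C$. The function $g=K\,\partial\chi/\partial\bar\zeta$ is supported in $\mathcal Z'$, and $G=0$ on its support. By (3) with $\Phi=2\varphi+2G$, and by (7), there is a solution of $\partial Y/\partial\bar\zeta=g$ with
$$\int_{\mathcal Z}|Y|^2e^{-2\varphi-2G}\cosh^{-2}t\le Ce^{-k/C}.$$
The function $F=\chi K-Y$ is holomorphic on $\mathcal Z$. Near $\zeta_l$, it equals $-Y$, and $e^{-2G}$ is at least a positive multiple of $|\zeta-\zeta_l|^{-2}$. Finiteness of the integral forces $F(\zeta_l)=0$.

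**The coefficients.** Expand $E=F-K=(\chi-1)K-Y$ as $\sum_jE_je^{j\zeta}$. Using $G\le0$, (7), and Parseval's identity in $\omega$, we obtain
$$\sum_j|E_j|^2I_j\le Ce^{-k/C},\qquad I_j=\int_{\mathbb R}e^{2jt-2\varphi(t)}\cosh^{-2}t\,dt .$$
By (5), $I_j=\infty$ for $|j|\ge6\pi/s_1+1$, so $E_j=0$ for these $j$. Hence $F=\sum_jF_je^{j\zeta}$ has only terms with $|j|\le Wk$, for a suitable $W$.

For large $k$, we have $1/s_1+1\le1/s$. Together with (5) and $\cosh^2t\le e^{t^2}$, this gives
$$I_j\ge\int e^{2jt-t^2/s}dt=\sqrt{\pi s}\,e^{sj^2}.$$
Thus $|E_j|\le Ce^{-k/C}e^{-sj^2/2}$ for all $j$, after enlarging $C$. The gap $K_0(1-e^{-2/k})$ is only polynomially small in $k$. By (6), for large $k$ and all $j\ne0$,
$$|F_j|\,e^{sj^2/2}\le K_0e^{-2/k}+Ce^{-k/C}\le K_0-Ce^{-k/C}\le|F_0| .$$
Set $c_j=\operatorname{Re}(F_j/F_0)$. Taking real parts preserves the zeros because the $v_l$ are real. ∎

## Proof of Lemma 4

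We first treat positive inputs. Fix $\pi^2/2<\sigma_0<\sigma$, and put $s=\sigma/k$ and $s_0=\sigma_0/k$. We approximate
$$S(x)=\frac{\sin\pi x}{\pi x}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\xi x}d\xi,$$
which equals $1$ at $0$ and vanishes at the other integers.

**A polynomial approximation.** With $\zeta=\mathrm i\xi/(2\sqrt{s_0})$, the Hermite generating function gives
$$e^{\mathrm i\xi x}=e^{-|\zeta|^2}\sum_{n\ge0}H_n(\sqrt{s_0}\,x)\frac{\zeta^n}{n!}.$$
Let $P(x)=\sum_iP_ix^i$ be the average over $\xi\in[-\pi,\pi]$ of the terms with $n<k$. The odd terms cancel, so $P$ is real and even, of degree less than $k$.

Put $\mu=2|\zeta|^2$. Then $\mu\le\beta k$ with $\beta=\pi^2/(2\sigma_0)<1$. By (2), the $n$-th term has modulus at most $2e^{s_0x^2/2}(e^{-\mu}\mu^n/n!)^{1/2}$. For $n\ge k$, the bound $n!\ge(n/e)^n$ gives $e^{-\mu}\mu^n/n!\le(\beta e^{1-\beta})^n$, where $\beta e^{1-\beta}<1$. Hence
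$$|P(x)-S(x)|\le Ce^{-k/C}e^{s_0x^2/2}\qquad(x\in\mathbb R).\tag{8}$$
Replacing the coefficients of each $H_n$ by their absolute values changes the generating function to $e^{2y\zeta+\zeta^2}$. Therefore
$$\sum\nolimits_i|P_i|X^i\le e^{\pi X}\qquad(X\ge0).\tag{9}$$

**An exponential sum.** Choose $\alpha\in(0,1]$ with $(\sinh\alpha/\alpha)^2\le\sigma/\sigma_0$. Then choose $B\ge1$ with $\sigma B/2\ge\pi/\alpha+2$. Put $h=\alpha/(Bk)$ and
$$A(x)=P\big(\sinh(hx)/h\big).$$
Since $P$ is even, $A$ is a real combination of the functions $e^{lhx}$ with $l$ even and $|l|<k$. There are at most $k$ of them, and their bases $e^{lh}$ lie in $[e^{-1},e]$. We pad with zero weights if necessary. By (9), $\|\lambda\|_1\le e^{\pi/h}=e^{\pi Bk/\alpha}$.

For $|j|>Bk$, it follows that
$$|A(j)|e^{-sj^2/2}\le\exp\big(|j|(\pi/\alpha+1-\sigma B/2)\big)\le e^{-|j|}.$$
For $0<|j|\le Bk$, put $y=\sinh(hj)/h$. Then $s_0y^2\le sj^2$ and $|S(y)|\le|y-j|/|y|\le h^2j^2$. By (8),
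$$\sum_{0<|j|\le Bk}|A(j)|e^{-sj^2/2}\le h^2\sum_jj^2e^{-sj^2/2}+2BkCe^{-k/C}=O(k^{-1/2}).$$
Finally, $A(0)\to1$ by (8). Dividing by $A(0)$ proves the claim for positive inputs.

**Real inputs.** Let $\sigma>\pi^2/4$, and choose $\pi^2/2<\sigma'<2\sigma$. Apply the positive case with $\sigma'$ and $k'=\lfloor k/2\rfloor$. Replace each $v_l$ by the two inputs $\pm\sqrt{v_l}$, each with weight $\lambda_l/2$. The new sum vanishes at odd integers and equals $A(j)$ at $2j$. For large $k$, we have $\sigma(2j)^2/(2k)\ge\sigma'j^2/(2k')$, which gives the required bound. ∎

## Proof of Theorem 3

We treat both types together. Write $\Gamma$ for $\Gamma^+_{d,k}$ in the positive case and for $\Gamma^\pm_{d,k}$ in the real case.

**Upper bounds.** Fix $\sigma>\sigma_*$, put $s=\sigma/k$, and take $v_l,\lambda_l,A,W$ from Lemma 4. Let $t_p=e^{-1-s(d-p)}$. Test $p$ with the inputs $t_pv_l$ and the weights $\lambda_l(t_pv_l)^{-p}$. These inputs have absolute values in $[e^{-2-sd},1]$, and
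$$a_q=A(q-p)\,t_p^{q-p},\qquad b_p\le\exp\big(Wk+2p+sp(d-p)\big).$$
Let $z_q=2\exp\big(Wk+d+q+sqd-sq^2/2\big)$. Then $b\le z/2$. Also, $t_p^{q-p}z_q=e^{-s(q-p)^2/2}z_p$, so Lemma 4 gives $Nz\le z/2$. By Lemma 1(2), for $k_0\le k\le d+1$,
$$\log\Gamma\le\frac{\sigma d^2}{2k}+O(d),\qquad\text{and, for positive inputs,}\qquad\log R_{d,k}\le\frac{\sigma d}k+2.\tag{10}$$
The implied constant depends only on $\sigma$ and the type.

**A stalled vector.** Fix $0<\sigma<\sigma'<\sigma_*$, and take $W$ and $k_0$ from Lemma 3 for $\sigma'$. Put
$$s=\frac\sigma k,\qquad n_1=\frac k{\sigma'-\sigma}+Wk,\qquad n_0=n_1+2k,\qquad\tau=s\Big(\frac d2-n_0\Big).$$
Assume that $k\ge k_0$ and $d\ge2n_0$. Let $\psi$ be a $C^1$ function on $[0,d]$, symmetric about $d/2$, with $\psi''=s$ on $(n_0,d-n_0)$ and affine on the two remaining intervals. Its slope on $[0,n_0]$ is $-\tau$. Define
$$r(x)=\frac{e^{-\psi(x)}}{(x/2)!\,((d-x)/2)!},\qquad r_j=r(j).$$

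We claim that $r$ is $0$-stalled on the inputs of the given type with $e^{-\tau}\le|u|\le e^\tau$. Fix $k$ such inputs $v_l$ and an index $p$. We need a polynomial of degree at most $d$ that vanishes at the $v_l$, has coefficients bounded by $r$ in absolute value, and has $p$-th coefficient $r_p$.

*Case $n_1\le p\le d-n_1$.* Almost everywhere on $[p-Wk,p+Wk]$,
$$-(\log r)''(x)\le s+\frac1{2x}+\frac1{2(d-x)}\le\frac{\sigma'}k .$$
With $\ell=(\log r)'(p)$, we obtain $r_{p+j}\ge r_pe^{\ell j-\sigma'j^2/(2k)}$ for $|j|\le Wk$. Apply Lemma 3 to the inputs $e^\ell v_l$. The polynomial $r_p\sum_jc_je^{\ell j}u^{p+j}$ has the required properties.

*Case $p<n_1$.* We slide an additional root until the largest normalized coefficient reaches position $p$. For $0\le j\le n_0-2$, the definition of $r$ gives
$$\frac{r_{j+2}}{r_j}=e^{2\tau}\frac{d-j}{j+2},\qquad\text{and, if }j\ge2,\qquad\frac{r_j^2}{r_{j-2}r_{j+2}}=\Big(1+\frac2j\Big)\Big(1+\frac2{d-j}\Big).\tag{11}$$
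Let $p_0\in\{0,1\}$ have the parity of $p$, and put $\Pi(u)=\prod_l(1-u^2/v_l^2)$. For $j_0=p_0,p_0+2,\dots,p-2$ and $t\in[0,1]$, consider
$$Q(u)=(-1)^{(j_0-p_0)/2}\,u^{j_0}(1-t-tu^2)\,\Pi(u).$$
These polynomials form a continuous path from $u^{p_0}\Pi$ to $\pm u^p\Pi$. If $p=p_0$, we take the constant path $u^p\Pi$. Every polynomial on the path is nonzero, vanishes at the $v_l$, and has degree at most $p+2k\le n_0$.

The numbers $|Q_{j_0+2i}|$ are the coefficients of the real-rooted polynomial $(1-t+ty)\prod_l(1+y/v_l^2)$. They are positive on a block of consecutive indices $i$, and they satisfy (1) with $n=k+1$. For $j=j_0+2i$, we have $j\ge2i$ and $d-j\ge2(k+1-i)$. Comparing (1) with (11) shows that $|Q_j|/r_j$ is log-concave along its support, in steps of two. Its maximizers are therefore consecutive among the indices with the parity of $p$.

At the start of the path, $p_0$ is a maximizer. Indeed, $d\ge4k$ gives
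$$\frac{|Q_{p_0+2}|}{|Q_{p_0}|}=\sum_lv_l^{-2}\le ke^{2\tau}\le\frac{d-1}3e^{2\tau}\le\frac{r_{p_0+2}}{r_{p_0}}.$$
At the end of the path, every maximizer is at least $p$.

Consider the path parameters at which some maximizer is at most $p$, and those at which some maximizer is at least $p$. These two sets are closed and nonempty, and they cover the path. Hence they intersect. At a common parameter, $p$ itself is a maximizer, and $(r_p/Q_p)Q$ is the required polynomial.

*Case $p>d-n_1$.* Apply the previous case to $d-p$ and the inputs $1/v_l$, and reverse the coefficients. Since $r_j=r_{d-j}$, this proves the claim.

The claim and Lemma 2 give
$$\log\Gamma\ge\tau d=\frac{\sigma d^2}{2k}-O(d),\qquad\text{and, for positive inputs,}\qquad\log R_{d,k}\ge2\tau=\frac{\sigma d}k-O(1).\tag{12}$$
The implied constants depend only on $\sigma$, $\sigma'$, and the type.

**Proof of (b).** If $k\to\infty$ and $d/k\to\infty$, then (10) and (12) eventually apply, and their error terms are of lower order. Letting $\sigma$ approach $\sigma_*$ from above in (10) and from below in (12) gives the three asymptotic formulas.

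**Proof of (a).** The middle inequality holds because $[0,1]\subset[-1,1]$.

For the upper bound, fix $\sigma=5$. If $k\ge k_0$, use (10) and $d\le2d^2/k$. If $k<k_0$, use $\Gamma^+_{d,k}\le\Gamma^+_{d,1}$ and Theorem 2.

For the lower bound, take real inputs with $\sigma=1$ and $\sigma'=2$. Then $n_0=W'k$ for an absolute constant $W'$. Let $k_0\ge1$ be the corresponding integer threshold, and put $k'=\max\{k,k_0\}\le k_0k$. If $d\ge4W'k'$, then (12) gives
$$\log\Gamma^\pm_{d,k}\ge\log\Gamma^\pm_{d,k'}\ge\frac{d^2}{4k'}\ge\frac{d^2}{4k_0k}.$$
Suppose instead that $d<4W'k'$. The Chebyshev polynomial $T_p$ is bounded by $1$ on $[-1,1]$, so the vector of its absolute coefficients is $1$-stalled for $p\le d$. Hence $\gamma_0\ge1$ and $\gamma_p\ge2^{p-1}$ for $1\le p\le d$. It follows that
$$\log\Gamma^\pm_{d,k}\ge d\log2\ge\frac{\log2}{4W'k_0}\cdot\frac{d^2}k .\qquad∎$$
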